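# SHARP ERROR BOUNDS FOR TWO SHRINKING PROJECTION ALGORITHMS WITH LIMITED FEEDBACK IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shrinking projection algorithm without extrapolating step of Tan and Xu, one sequence calls the operators, a second one is obtained by projection, and a parameter feeds the second back into the first. We ask what accuracy in norm survives when this feedback is removed or rationed. For a nonexpansive mapping with a fixed point in a Hilbert space, we show that post-processing the unmodified orbit reduces the distance to the fixed point set, in the upper limit, to at most $\sqrt2-1$ times its initial value. If the fixed point is unique and is known to lie within distance $D$ of the initial point, then $k$ restarts give a limiting error of at most $D/(2\sqrt{k+2})$. In every infinite-dimensional Hilbert space, both constants are optimal among all deterministic methods with the same allowance of restarts, and no deterministic method whose feedback is always summable converges strongly on all problems. The lower bounds already hold for the proximal point algorithm, gradient descent and alternating projections.

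**Keywords.** Shrinking projection algorithm; Nonexpansive mapping; Strong convergence; Summation method; Restart; Lower bound.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$ and $d(x,C)=\|x-P_Cx\|$. A mapping $V:C\to C$ is nonexpansive if $\|Vx-Vy\|\le\|x-y\|$ for all $x,y\in C$. For such a mapping we study the problem

$$\text{find } p\in C\quad\text{such that } Vp=p,\tag{1.1}$$

whose solution set $F$ is closed and convex, and is assumed to be nonempty.

In 1975, Baillon [1] proved that the Cesàro means of the orbit $\{V^nz_0\}$ converge weakly to a point of $F$. If $V$ is averaged, so does the orbit itself [2]. Norm convergence of the orbit can fail. This was shown by Genel and Lindenstrauss [3] for averaged mappings, by Güler [4] for the proximal point algorithm, and by Hundal [5] for alternating projections. The Cesàro means can also fail to converge in norm [6]. In 2026, Bauschke and Tung showed that this happens even for firmly nonexpansive mappings [7] and for alternating projections [8].

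Strong convergence can be enforced by projecting the initial point onto outer approximations of $F$. Examples are the weak-to-strong principle of Bauschke and Combettes [9] and the shrinking projection method of Takahashi, Takeuchi and Kubota [10]. In 2015, Malitsky and Semenov [11] and Dong and Lu [12] proposed hybrid schemes with two coupled sequences; see also Kazmi et al. [13]. In 2020, Tan and Xu [14] gave the following inertial shrinking version:

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=(1-\psi_n)w_n+\psi_n(\nu_nSz_n+(1-\nu_n)Tz_n),\\
z_{n+1}=J^B_\mu(y_n-\mu Ay_n),\\
C_{n+1}=\{q\in C_n:\|z_{n+1}-q\|^2\le(1-\psi_n)\|w_n-q\|^2+\psi_n\|z_n-q\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{1.2}$$

Here $S$ and $T$ are nonexpansive, $A$ is $\chi$-inverse strongly monotone, $B$ is maximal monotone with resolvent $J_\mu^B$, and $0<\mu<2\chi$. Their solution set equals $\Upsilon=(A+B)^{-1}(0)\cap\operatorname{Fix}(S)\cap\operatorname{Fix}(T)$. They proved that $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_\Upsilon x_0$ if $\Upsilon\neq\emptyset$, $\{\delta_n\}$ is bounded, and $\{\psi_n\}$ and $\{\nu_n\}$ stay in a compact subset of $(0,1)$.

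In (1.2), the projections influence the operator evaluations only through the term $(1-\psi_n)w_n$. At the excluded value $\psi_n=1$, the sequence $\{z_n\}$ is an ordinary fixed point iteration, and $\{x_n\}$ only observes it. This suggests a question.

*How close to a solution, in norm, can one get by observing an orbit without steering it? How much is gained by steering it only a few times?*

To make this precise, we call a *method* any deterministic procedure of the following kind. At step $n\ge0$ it knows $z_0,\dots,z_n$. It chooses a point $y_n$, reports an estimate $u_n$, and receives $z_{n+1}=Vy_n$. The rules that give $y_n$ and $u_n$ need not be linear or continuous. The number

$$\sigma_n=\|y_n-z_n\|$$

is the *feedback* at step $n$, and a step with $\sigma_n>0$ is a *restart*. A method without feedback is thus an arbitrary post-processing of the orbit.

We obtain the following answers. The negative statements concern infinite-dimensional spaces.

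(1) Without feedback, a convex combination of the shrinking projection and the Cesàro mean satisfies $\limsup_n d(u_n,F)\le(\sqrt2-1)\,d(z_0,F)$. No method without feedback guarantees a smaller factor (Theorems 3.1 and 5.1).

(2) If $F=\{p\}$ and a bound $\|z_0-p\|\le D$ is given, then the best guarantee for $\limsup_n\|u_n-p\|$ with at most $k$ restarts is exactly $D/(2\sqrt{k+2})$ (Theorems 4.1 and 5.2).

(3) A method whose estimates converge strongly to the solution of every uniquely solvable problem has $\sum_n\sigma_n=\infty$ on some such problem (Theorem 5.3).

The lower bounds hold for the proximal point algorithm, for gradient descent, and for alternating projections between a hyperplane and a convex set. In particular, the failure of norm convergence found in [6, 7, 8] for Cesàro means is shared by every deterministic post-processing rule, linear or not.

Section 2 collects the tools. Sections 3 and 4 analyze the two algorithms. Section 5 proves that they are optimal, and Section 6 applies the results to classical iterations.

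## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Let $K\subset H$ be nonempty, closed and convex, and let $g:H\to\mathbb R$ be convex and continuous. The minimizer of $g+\frac12\|\cdot-y\|^2$ is denoted by $\operatorname{prox}_gy$. We use the following standard facts [2].

(F1) $\|x-P_Kx\|^2+\|P_Kx-q\|^2\le\|x-q\|^2$ for all $q\in K$.

(F2) If $K$ is a cone, then $\langle x-P_Kx,v\rangle\le0\le\langle x-P_Kx,x\rangle$ for all $v\in K$. If $K$ contains a translate of a subspace $M$, then $x-P_Kx\perp M$.

(F3) If $z=\operatorname{prox}_gy$, then $y-z\in\partial g(z)$ and $\|z-q\|^2+2(g(z)-g(q))\le\|y-q\|^2$ for all $q\in H$.

(F4) The gradient of $\frac12d(\cdot,K)^2$ is $I-P_K$. Every subgradient of a maximum of finitely many Fréchet differentiable convex functions is a convex combination of their gradients.

**Lemma 2.1.** [1, 2] *Let $V:C\to C$ be nonexpansive with $F\ne\emptyset$. For each $z\in C$, the means $\frac1{n+1}\sum_{j=0}^nV^jz$ converge weakly to a point of $F$.*

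**Lemma 2.2.** (Opial; see [2]) *Let $Q\subset H$ be nonempty. If $\{\|z_n-q\|\}$ converges for each $q\in Q$, and all weak sequential cluster points of $\{z_n\}$ lie in $Q$, then $\{z_n\}$ converges weakly to a point of $Q$.*

The next lemma is the usual basis of shrinking projection methods.

**Lemma 2.3.** *Let $C_0\supset C_1\supset\cdots$ be closed convex sets whose intersection $C_\infty$ is nonempty. Then $x_n=P_{C_n}z_0$ converges strongly to $P_{C_\infty}z_0$.*

*Proof.* For $l\ge n$, (F1) gives $\|x_l-x_n\|^2\le\|x_l-z_0\|^2-\|x_n-z_0\|^2$. Also $\|x_n-z_0\|\le d(z_0,C_\infty)$. So $\{x_n\}$ is a Cauchy sequence. Its limit lies in $C_\infty$, at distance at most $d(z_0,C_\infty)$ from $z_0$. $\square$

**Lemma 2.4.** *Let $g_n\rightharpoonup g$ in $H$, where $\|g\|\le2\varepsilon$. Put $X_n=\operatorname{span}\{g_0,\dots,g_n\}$ and*

$$h_n=\operatorname*{argmin}_{h\in X_n,\ \|h\|\le2\varepsilon}\ \sum_{j=0}^n2^{-j}\langle h-g_n,g_j\rangle^2.\tag{2.1}$$

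*Then $\limsup_n\|\frac12h_n-g\|\le\varepsilon$.*

*Proof.* The objective is strictly convex on the finite-dimensional space $X_n$, so $h_n$ is well defined. The point $P_{X_n}g$ is feasible. The value of the objective there is $\sum_{j\le n}2^{-j}\langle g-g_n,g_j\rangle^2$, which tends to $0$ by dominated convergence. Hence $\langle h_n-g_n,g_j\rangle\to0$ for each $j$. The sequence $\{h_n-g_n\}$ is bounded and lies in the span of the $g_j$, so it converges weakly to $0$. Thus $h_n\rightharpoonup g$, and

$$\|\tfrac12h_n-g\|^2=\tfrac14\|h_n\|^2-\langle h_n-g,g\rangle\le\varepsilon^2+o(1).\qquad\square$$

The last lemma isolates the slow rotation on which the examples of [3, 4, 5] are based.

**Lemma 2.5.** *Let $L$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$, and let $\kappa\in(0,1)$. There are closed convex cones $K_0\supset K_1\supset\cdots$ in $L$ and numbers $\kappa_i\in(0,1)$, $i\geq1$, such that*

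(i) $K_0=\{x\in L:\langle x,e_1\rangle\ge0\}$, $\ \bigcap_iK_i=\{0\}$ *and* $\prod_i\kappa_i>\kappa$;

(ii) *for each $x\in K_{i-1}$ there is a unit vector $v\in K_i$ with $\langle x,v\rangle\ge\kappa_i\|x\|$.*

*Proof.* For $j\ge1$ and $\vartheta\in[0,\pi]$, let $K(j,\vartheta)$ consist of the vectors $\sum_l\xi_le_l$ such that $\xi_l=0$ for $l<j$ and

$$(\xi_j,\xi_{j+1})=\varrho(\sin t,\cos t)\quad\text{for some }\varrho\ge0,\ t\in[0,\vartheta].$$

This is a closed convex cone, and $K(j,0)=K(j+1,\pi)$. Choose integers $N_j\ge3$ with $\sum_j\pi^2/(2N_j)<1-\kappa$. Let $K_0,K_1,\dots$ be the cones $K(j,\pi-l\pi/N_j)$, $0\le l<N_j$, in the lexicographic order of $(j,l)$. They decrease to $\{0\}$.

The passage from $K_{i-1}$ to $K_i$ narrows one planar sector by an angle $\pi/N_j$. Put $\kappa_i=\cos(\pi/N_j)$. A rotation in that plane through an angle of at most $\pi/N_j$ takes a given $x\in K_{i-1}$ to a point $x'\in K_i$. Then $\|x'\|=\|x\|$ and $\langle x,x'\rangle\ge\kappa_i\|x\|^2$. This gives (ii), the case $x=0$ being trivial. Finally,

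$$\prod_i\kappa_i=\prod_j\cos^{N_j}(\pi/N_j)\ge1-\sum_j\frac{\pi^2}{2N_j}>\kappa.\qquad\square$$

## 3. THE SHRINKING PROJECTION ALGORITHM WITHOUT FEEDBACK

**Theorem 3.1.** *Let $V:C\to C$ be nonexpansive with $F\ne\emptyset$, and let $\theta\in[\sqrt2-1,1]$. Given $z_0\in C$, put $C_0=C$ and compute, for $n\ge0$,*

$$\begin{cases}
x_n=P_{C_n}z_0,\\
m_n=\frac1{n+1}\sum_{j=0}^nz_j,\\
u_n=(1-\theta)x_n+\theta m_n,\\
z_{n+1}=Vz_n,\\
C_{n+1}=\{q\in C_n:\|z_{n+1}-q\|\le\|z_n-q\|\}.
\end{cases}\tag{3.1}$$

*Then*

$$\limsup_{n\to\infty}d(u_n,F)\le\theta\,d(z_0,F).\tag{3.2}$$

*If $\{z_n\}$ converges strongly, then moreover*

$$\limsup_{n\to\infty}d(u_n,F)\le\frac{1-\theta}{\sqrt2}\,d(z_0,F).\tag{3.3}$$

*Proof.* We argue in three steps.

**Step 1.** We identify the limits. Each $C_n$ is closed and convex, and it contains $F$ because $V$ is nonexpansive. By Lemma 2.3, $x_n\to\bar x=P_{C_\infty}z_0$. By Lemma 2.1, $m_n\rightharpoonup p$ for some $p\in F$. Put

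$$s=\|z_0-\bar x\|,\qquad\Delta=d(\bar x,F),\qquad\rho=\limsup_{n\to\infty}\|m_n-p\|.$$

**Step 2.** We prove that

$$\rho^2+2\Delta^2\le d(z_0,F)^2.\tag{3.4}$$

Since $\bar x\in C_\infty$, the sequence $\{\|z_n-\bar x\|\}$ is nonincreasing. Hence $\|m_n-\bar x\|\le s$, that is,

$$\|m_n-p\|^2+2\langle m_n-p,p-\bar x\rangle+\|p-\bar x\|^2\le s^2.$$

The middle term tends to $0$, so $\rho^2+\Delta^2\le s^2$. On the other hand, (F1) with $K=C_\infty$ and $q=P_Fz_0$ gives $s^2+\Delta^2\le d(z_0,F)^2$. Adding the two inequalities yields (3.4).

**Step 3.** We estimate $u_n$. The point $(1-\theta)P_F\bar x+\theta p$ belongs to $F$. Therefore

$$d(u_n,F)^2\le\|(1-\theta)(x_n-P_F\bar x)+\theta(m_n-p)\|^2.$$

The first summand converges strongly and the second converges weakly to $0$, so their inner product tends to $0$. Consequently,

$$\limsup_{n\to\infty}d(u_n,F)^2\le(1-\theta)^2\Delta^2+\theta^2\rho^2.\tag{3.5}$$

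For $\theta\in[\sqrt2-1,1]$ we have $(1-\theta)^2\le2\theta^2$. So (3.4) and (3.5) give (3.2). If $\{z_n\}$ converges strongly, then $\rho=0$, and the same two inequalities give (3.3). $\square$

**Remark 3.1.** (i) In (1.2), take $C_0=C=H$, $\psi_n=1$, $\nu_n=\nu\in(0,1)$ and $x_0=z_0$. The resulting sequences $\{x_n\}$ and $\{z_n\}$ are those of (3.1) for $V=UW$, where $U=J^B_\mu(I-\mu A)$ and $W=\nu S+(1-\nu)T$. If $\Upsilon\ne\emptyset$, then $F=\Upsilon$. Indeed, $U$ is averaged, so there is $c>0$ such that, for $q\in\Upsilon$,

$$\|Vx-q\|^2\le\|x-q\|^2-\nu(1-\nu)\|Sx-Tx\|^2-c\|Vx-Wx\|^2.$$

Thus $Vx=x$ forces $Sx=Tx=Ux=x$.

(ii) If $V$ is averaged, then $\{z_n\}$ converges weakly to a point of $F$. The proof then also works with $z_n$ in place of $m_n$.

## 4. THE SHRINKING PROJECTION ALGORITHM WITH FINITELY MANY RESTARTS

We now allow up to $k$ restarts from the current projection. In terms of (1.2), this corresponds to taking $\psi_n=0$ at most $k$ times and $\psi_n=1$ otherwise.

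**Theorem 4.1.** *Let $V:C\to C$ be nonexpansive with $F\ne\emptyset$. Let $z_0\in C$, let $k\ge0$ be an integer, and let $D,\varepsilon>0$ satisfy*

(C1) $d(z_0,F)\le D$;

(C2) *either $\varepsilon\ge\dfrac{D}{2\sqrt{k+1}}$, or $F$ is a singleton and $\varepsilon\ge\dfrac D{2\sqrt{k+2}}$.*

*Put $C_0=C$, $v_{-1}=z_0$ and compute, for $n\ge0$,*

$$\begin{cases}
x_n=P_{C_n}z_0,\\
g_n=\frac1{n+1}\sum_{j=0}^nz_j-x_n,\\
u_n=x_n+\frac12h_n,\quad\text{with }h_n\text{ given by (2.1)},\\
(y_n,v_n)=\begin{cases}(x_n,x_n),&\text{if }\|x_n-v_{n-1}\|>2\varepsilon\text{ and this case has occurred fewer than }k\text{ times},\\(z_n,v_{n-1}),&\text{otherwise},\end{cases}\\
z_{n+1}=Vy_n,\\
C_{n+1}=\{q\in C_n:\|z_{n+1}-q\|\le\|y_n-q\|\}.
\end{cases}\tag{4.1}$$

*Then there are at most $k$ restarts, $\sum_n\sigma_n\le D^2/(2\varepsilon)$, and $\limsup_n\|u_n-p\|\le\varepsilon$ for some $p\in F$.*

*Proof.* We argue in four steps.

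**Step 1.** We bound the movement of the projections. As before, $F\subset C_\infty$ and $x_n\to\bar x=P_{C_\infty}z_0$. Let $t_1<\dots<t_l$ be the steps at which the first case in (4.1) occurs, so that $0\le l\le k$. Put $t_0=0$. Then $y_{t_i}=x_{t_i}$ for $0\le i\le l$, and $y_n=z_n$ at all other steps. Put

$$s_i=\|x_{t_i}-x_{t_{i-1}}\|>2\varepsilon\quad(1\le i\le l),\qquad s=\|\bar x-x_{t_l}\|.$$

Applying (F1) successively to $C_{t_0},\dots,C_{t_l},C_\infty$, we obtain

$$\sum_{i=1}^ls_i^2+s^2+\|P_Fz_0-\bar x\|^2\le\|P_Fz_0-z_0\|^2\le D^2.\tag{4.2}$$

**Step 2.** We bound the feedback. Let $1\le i\le l$. Since $x_{t_i}\in C_{t_i}$, we have $\|z_{n+1}-x_{t_i}\|\le\|y_n-x_{t_i}\|$ for $t_{i-1}\le n<t_i$. Chaining these inequalities gives

$$\sigma_{t_i}=\|z_{t_i}-x_{t_i}\|\le\|y_{t_{i-1}}-x_{t_i}\|=s_i\le\frac{s_i^2}{2\varepsilon}.$$

By (4.2), $\sum_n\sigma_n\le D^2/(2\varepsilon)$.

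**Step 3.** We locate the weak limit. For $n>t_l$ we have $z_n=V^{n-t_l}x_{t_l}$. By Lemma 2.1, the Cesàro means of $\{z_n\}$ converge weakly to some $p\in F$. Since $\bar x\in C_\infty$, we have $\|z_n-\bar x\|\le s$ for $n>t_l$, and therefore $\|p-\bar x\|\le s$. We claim that

$$\|p-\bar x\|\le2\varepsilon.\tag{4.3}$$

If $l<k$, then $\|x_n-x_{t_l}\|\le2\varepsilon$ for all $n>t_l$. Hence $s\le2\varepsilon$, and (4.3) follows. If $l=k$, then (4.2) gives

$$\|p-\bar x\|^2+\|P_Fz_0-\bar x\|^2\le D^2-4k\varepsilon^2.$$

In the first case of (C2), the right side is at most $4\varepsilon^2$. In the second case it is at most $8\varepsilon^2$, and $P_Fz_0=p$. Both cases give (4.3).

**Step 4.** We have $g_n\rightharpoonup g=p-\bar x$ and $u_n-p=(x_n-\bar x)+(\frac12h_n-g)$. The last assertion now follows from (4.3) and Lemma 2.4. $\square$

## 5. OPTIMALITY OF THE TWO ALGORITHMS

In this section $C=H$ is infinite-dimensional. After a translation we may assume that $z_0=0$. For a continuous convex function $f:H\to[0,\infty)$, put

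$$V_f=\operatorname{prox}_{f^2/2}.$$

Let $\mathcal F$ be the class of convex $1$-Lipschitz functions $f:H\to[0,\infty)$ that have exactly one zero, denoted by $p_f$. For $f\in\mathcal F$, the mapping $V_f$ is firmly nonexpansive and $p_f$ is its only fixed point. Let $\mathcal F(D)=\{f\in\mathcal F:\|p_f\|\le D\}$.

Fix a method. We let it use the values $f(z_1),\dots,f(z_n)$ at step $n$ as well, which only strengthens the lower bounds. Its rules may be assumed to be defined on all finite lists of data, by extending them arbitrarily. The sequences that it produces with $V=V_f$ form its *run on $f$*. For $f\in\mathcal F$ we put

$$E(f)=\limsup_{n\to\infty}\|u_n-p_f\|.$$

We shall build $f$ while answering the method, as in the resisting oracles of Nemirovsky and Yudin [15]. At each stage we wait until the method has committed itself and then change course. This kind of diagonal argument was used for sequence transformations by Delahaye and Germain-Bonne [16].

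Fix a unit vector $e_0$ and a number $\tau>0$. Put $H_0=\{e_0\}^\perp$, $G_{-1}=H_0$ and $\Lambda_{-1}=[0,\tau]$. At step $n$, the method computes $y_n$ and $u_n$ from the previous answers $(z_j,\phi_j)$, $1\le j\le n$, where $\phi_j>0$ stands for $f(z_j)$. We then choose a nonempty closed convex set $G_n\subset G_{n-1}$. Let $\Lambda_n$ be the left closed third of $\Lambda_{n-1}$ if that third does not contain $\langle y_n,e_0\rangle$, and the right closed third otherwise. The next answer is defined by

$$\begin{cases}
Q_n=G_n+\Lambda_ne_0,\\
\eta_n=\max\{\eta\in(0,1]:\eta\,d(z_j,Q_n)\le\phi_j\text{ for }1\le j\le n\},\\
f_n=\max_{0\le j\le n}\eta_j\,d(\cdot,Q_j),\\
z_{n+1}=V_{f_n}y_n,\qquad\phi_{n+1}=f_n(z_{n+1}).
\end{cases}\tag{5.1}$$

By (F3) and (F4), there are numbers $\lambda_{n,j}\ge0$ such that

$$y_n-z_{n+1}=\sum_{j=0}^n\lambda_{n,j}\,(z_{n+1}-P_{Q_j}z_{n+1}).\tag{5.2}$$

If $\phi_{n+1}=0$, then (5.2) gives $y_n=z_{n+1}\in Q_n$, contrary to the choice of $\Lambda_n$. So $\phi_{n+1}>0$, and the process can be continued.

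We call this process a *play*. It is determined by the sets $G_n$. A play of length $N$ consists of the steps $0,\dots,N-1$, and it already determines $z_N$, $y_N$ and $u_N$.

**Lemma 5.1.** *Consider an infinite play with $G_\infty=\bigcap_nG_n\ne\emptyset$, and put $Q_\infty=\bigcap_nQ_n$.*

(i) *If $G_\infty=\{c\}$, then the play is the run on some $f\in\mathcal F$ with $\|p_f\|^2\le\|c\|^2+\tau^2$.*

(ii) *If $\sum_n\sigma_n<\infty$, then the play is the run on some $f\in\mathcal F$ with $p_f\in Q_\infty$ and $z_n\rightharpoonup p_f$. If, in addition, $\{G_n\}$ is eventually constant, then $z_n\to p_f$.*

*Proof.* We argue in three steps.

**Step 1.** We prove (i). We have $Q_\infty=G_\infty+te_0$ for some $t\in[0,\tau]$. The function $f_\infty=\sup_nf_n$ is convex and $1$-Lipschitz, and its zero set is $Q_\infty$. By the choice of the weights $\eta_n$, we have $f_\infty(z_n)=\phi_n$ for $n\ge1$.

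Let $f$ be any continuous convex function with

$$f\ge f_\infty,\qquad f(z_n)=\phi_n\quad(n\ge1).\tag{5.3}$$

The function $f^2+\|\cdot-y_n\|^2$ dominates $f_n^2+\|\cdot-y_n\|^2$, and the two agree at the minimizer $z_{n+1}$ of the latter. Hence $V_fy_n=z_{n+1}$ for all $n$, and the play is the run on $f$. Taking $f=f_\infty$ proves (i).

**Step 2.** Assume that $\sum_n\sigma_n<\infty$. We prove the convergence statements. For $q\in Q_\infty$, (F3) gives

$$\|z_{n+1}-q\|^2+\phi_{n+1}^2\le\|y_n-q\|^2\le(\|z_n-q\|+\sigma_n)^2.\tag{5.4}$$

Thus $\{\|z_n-q\|\}$ converges and $f_\infty(z_n)=\phi_n\to0$. Since $f_\infty$ is weakly lower semicontinuous, Lemma 2.2 shows that $z_n\rightharpoonup p$ for some $p\in Q_\infty$.

Suppose that $\{G_n\}$ is eventually constant. For large $j$, every point of $Q_j$ is within $3^{-j}\tau$ of $Q_\infty$. For fixed $j$, we have $d(z_n,Q_j)\le\phi_n/\eta_j\to0$. Hence $d(z_n,Q_\infty)\to0$. With $q=P_{Q_\infty}z_n$, (5.4) gives $\|p-q\|\le\|z_n-q\|+\sum_{j\ge n}\sigma_j$. Therefore

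$$\|z_n-p\|\le2d(z_n,Q_\infty)+\sum_{j\ge n}\sigma_j\to0.$$

**Step 3.** We make $p$ the only zero. Let $\mathcal A$ be the set of $1$-Lipschitz affine functions $\ell$ such that $\ell(p)\le0$ and $\ell(z_n)\le\phi_n$ for all $n\ge1$. Put

$$f=\max\Big\{f_\infty,\ \sup_{\ell\in\mathcal A}\ell\Big\}.$$

Then $f$ is convex and $1$-Lipschitz, vanishes at $p$, and satisfies (5.3).

Let $x\ne p$. The affine function $\ell(z)=\langle z-p,x-p\rangle-\frac12\|x-p\|^2$ is positive at $x$. It is negative at $p$ and at all but finitely many $z_n$. Since every $\phi_n$ is positive, a small positive multiple of $\ell$ belongs to $\mathcal A$. Hence $f(x)>0$. So $f\in\mathcal F$ and $p_f=p$. $\square$

We say that a play of length $N$ has the *reserve* $(c,M)$ if $M$ is an infinite-dimensional closed subspace of $H_0$, $c\perp M$, and $c+M\subset G_{N-1}$. Such a play can be continued with $G_n=\{c\}$ for all $n\geq N$. By Lemma 5.1 (i),

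$$\text{a play with reserve }(c,M)\text{ is the beginning of the run on some }f\in\mathcal F\text{ with }\|p_f\|^2\le\|c\|^2+\tau^2.\tag{5.5}$$

The next lemma is the core of all the lower bounds. It shows that the method must either spend feedback or make an error.

**Lemma 5.2.** *Let a play of length $N$ have the reserve $(c,M)$. Let $r,\omega>0$, $b\ge0$ and $\kappa\in(0,1)$, and put $R^2=\tau^2+\|c\|^2+r^2+b^2$. Then at least one of the following holds.*

(a) *The play extends to a play of some length $N'>N$ with a reserve $(c',M')$, such that*
$$\sum_{n=N}^{N'-1}\sigma_n>b,\qquad\|c'\|^2=\|c\|^2+r^2,\qquad G_{N'-1}\subset c+M.$$

(b) *There is $f\in\mathcal F$ with $\|p_f\|^2\le R^2+(r+b)^2$ and $E(f)\ge\omega$, on whose run $z_n\to p_f$.*

(c) *There is $f\in\mathcal F$ with $\|p_f\|^2\le R^2$ and $E(f)\ge\kappa r-b-\omega$.*

*Proof.* We assume that (a) and (b) fail, and prove (c) in four steps.

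**Step 1.** We describe a family of continuations. Choose two mutually orthogonal infinite-dimensional closed subspaces $L$ and $M'$ of $M\cap\{z_N\}^\perp$, with $L$ separable. Let $e_i$, $K_i$ and $\kappa_i$ be as in Lemma 2.5. Put

$$c'=c-re_1,\qquad\hat z=P_Lz+re_1\quad(z\in H).$$

Then $c'\perp M'$, $\|c'\|^2=\|c\|^2+r^2$, $\hat z_N=re_1$ and $P_{M'}z_N=0$. Call an infinite continuation of the play *admissible* if

$$G_n=c'+K_{i(n)}+M'\quad(n\ge N)$$

for some nondecreasing sequence of indices $i(n)$. These sets are closed and convex, and $c'+M'\subset G_n\subset c+M$. Since (a) fails, every admissible continuation satisfies

$$\sum_{n\ge N}\sigma_n\le b.\tag{5.6}$$

**Step 2.** We derive estimates that hold for every admissible continuation. If $j<N$, then $Q_j$ contains a translate of $M$, so $z-P_{Q_j}z\perp M$ by (F2). If $j\ge N$, then $Q_j$ is the sum of the mutually orthogonal sets $c+\Lambda_je_0$, $K_{i(j)}-re_1$ and $M'$. Hence

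$$P_{M'}(z-P_{Q_j}z)=0,\qquad P_L(z-P_{Q_j}z)=\hat z-P_{K_{i(j)}}\hat z.$$

For $n\ge N$, (5.2) therefore gives

$$P_{M'}z_{n+1}=P_{M'}y_n,\qquad\hat y_n-\hat z_{n+1}=\sum_{j=N}^n\lambda_{n,j}(\hat z_{n+1}-P_{K_{i(j)}}\hat z_{n+1}).$$

Since $K_{i(n)}\subset K_{i(j)}$ for $j\le n$, (F2) shows that $\langle\hat y_n-\hat z_{n+1},v\rangle\le0\le\langle\hat y_n-\hat z_{n+1},\hat z_{n+1}\rangle$ for $v\in K_{i(n)}$. It follows that $\|\hat z_{n+1}\|\le\|\hat y_n\|\le\|\hat z_n\|+\sigma_n$, and that

$$\langle\hat z_{n+1},v\rangle\ge\langle\hat z_n,v\rangle-\sigma_n\quad\text{for all unit vectors }v\in K_{i(n)}.\tag{5.7}$$

By (5.6), $\|\hat z_n\|\le r+b$ and $\|P_{M'}z_n\|\le b$ for all $n\ge N$.

By (5.6) and Lemma 5.1 (ii), the continuation is the run on some $f\in\mathcal F$, and $z_n\rightharpoonup p=p_f\in Q_\infty$. Thus

$$p=c+te_0+(\hat p-re_1)+P_{M'}p,\qquad t\in[0,\tau],\quad\hat p\in\bigcap_nK_{i(n)}.$$

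The four summands are mutually orthogonal, and $\langle\hat p,e_1\rangle\ge0$. By the weak lower semicontinuity of the norm,

$$\|p\|^2\le R^2+\|\hat p\|^2,\qquad\|\hat p\|\le r+b.\tag{5.8}$$

**Step 3.** We select one continuation. Choose $\gamma_i>0$, $i\ge1$, with $r\prod_i\kappa_i-2\sum_i\gamma_i\ge\kappa r$. We define times $N=n_0<n_1<\cdots$ inductively, and use the cone $K_i$ at the steps $n_i\le n<n_{i+1}$.

Suppose that the play has been fixed up to length $n_i$. As a trial, continue it with the cone $K_i$ forever. This continuation is admissible. By Lemma 5.1 (ii), it is the run on a function in $\mathcal F$ whose zero $a_i$ satisfies $z_n\to a_i$ and $\hat a_i\in K_i$. Since (b) fails, (5.8) implies that $\limsup_n\|u_n-a_i\|<\omega$ in this trial. So there is $n_{i+1}>n_i$ with

$$\|z_{n_{i+1}}-a_i\|\le\gamma_{i+1},\qquad\|u_{n_{i+1}}-z_{n_{i+1}}\|\le\omega.\tag{5.9}$$

We keep the trial up to length $n_{i+1}$ and discard the rest. Later choices do not affect (5.9). The induction produces an admissible continuation in which (5.9) holds for every $i\ge0$.

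**Step 4.** We estimate the error on this continuation. Put $\varrho_i=\|\hat z_{n_i}\|$ and $b_i=\sum_{n_i\le n<n_{i+1}}\sigma_n$. Taking $v=e_1$ in (5.7) gives $\varrho_1\ge r-b_0$.

Let $i\ge1$. Lemma 2.5 provides a unit vector $v\in K_i$ with $\langle\hat a_{i-1},v\rangle\ge\kappa_i\|\hat a_{i-1}\|$. By (5.7) and (5.9),

$$\varrho_{i+1}\ge\langle\hat z_{n_i},v\rangle-b_i\ge\kappa_i\|\hat a_{i-1}\|-\gamma_i-b_i\ge\kappa_i\varrho_i-2\gamma_i-b_i.$$

Induction and (5.6) yield

$$\varrho_i\ge r\prod_l\kappa_l-2\sum_l\gamma_l-b\ge\kappa r-b\quad(i\ge1).$$

Let $f$ and $p=p_f$ be associated with this continuation as in Step 2. Since $\bigcap_iK_i=\{0\}$, we have $\hat p=0$. Hence $\|p\|^2\le R^2$ by (5.8). Moreover, for every $i\ge1$,

$$\|u_{n_i}-p\|\ge\|z_{n_i}-p\|-\omega\ge\|\hat z_{n_i}-\hat p\|-\omega\ge\kappa r-b-\omega.$$

This proves (c). $\square$

We can now show that (3.1) is optimal, even against methods that are allowed some feedback.

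**Theorem 5.1.** *Let $H$ be infinite-dimensional, and let a method satisfy one of the following conditions:*

(D1) *there is a summable sequence $\{\zeta_n\}$ such that $\sigma_n\le\zeta_n$ for all $n$ on every $f\in\mathcal F(2)$;*

(D2) *there is an integer $k\geq 0$ such that the method makes at most $k$ restarts on every $f\in\mathcal F$.*

*Let $\alpha,\beta\ge0$. Suppose that $E(f)\le\beta\|p_f\|$ for all $f\in\mathcal F$, and that $E(f)\le\alpha\|p_f\|$ for all $f\in\mathcal F$ on whose run $z_n\to p_f$. Then*

$$\sqrt2\,\alpha+\beta\ge1.\tag{5.10}$$

*In particular, $\beta\ge\sqrt2-1$.*

*Proof.* Suppose that (5.10) fails. We reach a contradiction in two steps.

**Step 1.** We force alternative (a). Choose $\lambda\in(0,\frac12)$ so small that the numbers

$$\alpha'=\alpha\sqrt{1+2\lambda^2+(1+\lambda)^2},\qquad\beta'=\beta\sqrt{1+2\lambda^2}$$

satisfy $\alpha'+\beta'<1-2\lambda$. Take $\tau=\lambda$. Consider a play with reserve $(c,M)$ and a number $r>0$ with $\tau^2+\|c\|^2\le\lambda^2r^2$. Apply Lemma 5.2 with

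$$b=\lambda r,\qquad\kappa=1-\lambda,\qquad\alpha'r<\omega<(1-2\lambda-\beta')r.$$

Here $R^2\le(1+2\lambda^2)r^2$. Alternative (b) would give $\omega\le\alpha'r$, and (c) would give $(1-2\lambda)r-\omega\le\beta'r$. Both are false, so (a) holds.

**Step 2.** Under (D1), choose $N$ with $\sum_{n\ge N}\zeta_n\le\lambda$, and play $G_n=H_0$ for $n<N$. Apply Step 1 with the reserve $(0,H_0)$ and $r=1$. By (5.5), we obtain $f\in\mathcal F(2)$ on whose run $\sum_{n\ge N}\sigma_n>\lambda$. This contradicts (D1).

Under (D2), start from the empty play and apply Step 1 $k+1$ times in succession, each time with a sufficiently large $r$. Each application adds at least one restart. By (5.5), this contradicts (D2).

Thus (5.10) holds. The last assertion follows by taking $\alpha=\beta$. $\square$

**Remark 5.1.** Algorithm (3.1) has $\alpha=(1-\theta)/\sqrt2$ and $\beta=\theta$. It therefore attains equality in (5.10) for every $\theta\in[\sqrt2-1,1]$. At one end of this range lies the optimal factor $\sqrt2-1$. At the other end, (5.10) shows that a post-processing rule which preserves the limits of norm convergent orbits ($\alpha=0$) cannot guarantee any factor below $1$.

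**Theorem 5.2.** *Let $H$ be infinite-dimensional and $D,\varepsilon>0$. Let a method satisfy $E(f)\le\varepsilon$ for all $f\in\mathcal F(D)$.*

(i) *If it makes at most $k$ restarts on every $f\in\mathcal F(D)$, then $\varepsilon\ge\dfrac D{2\sqrt{k+2}}$.*

(ii) *There is $f\in\mathcal F(D)$ on whose run $\displaystyle\sum_n\sigma_n\ge\frac{D^2}{16\varepsilon}-3\varepsilon$.*

*Proof.* (i) Suppose that the inequality fails. Choose $\omega$ and $r$ with $2\varepsilon<2\omega<r<D/\sqrt{k+2}$. Put

$$b=0,\qquad\kappa=2\omega/r,\qquad\tau^2=D^2-(k+2)r^2.$$

For a reserve with $\|c\|^2\le kr^2$, we have $R^2+(r+b)^2\le D^2$ in Lemma 5.2. Each of (b) and (c) would then give $f\in\mathcal F(D)$ with $E(f)\ge\omega>\varepsilon$. So (a) holds.

Starting from the empty play with reserve $(0,H_0)$, we can thus apply (a) $k+1$ times. The resulting play contains at least $k+1$ restarts, and its reserve satisfies $\|c\|^2=(k+1)r^2$. By (5.5), it begins the run on some $f\in\mathcal F(D)$. This is a contradiction.

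(ii) Put $J=\lfloor D^2/(16\varepsilon^2)\rfloor-2$, so that $J\varepsilon\ge D^2/(16\varepsilon)-3\varepsilon$. We may assume that $J\ge1$. Take

$$\tau=b=\varepsilon,\qquad r=4\varepsilon,\qquad\kappa=\tfrac78,\qquad\omega=\tfrac54\varepsilon.$$

Then $\kappa r-b-\omega=\omega>\varepsilon$. If $\|c\|^2\le16(J-1)\varepsilon^2$, then $R^2+(r+b)^2=\|c\|^2+43\varepsilon^2\le D^2$. As in (i), we can apply (a) $J$ times. The resulting play has total feedback greater than $J\varepsilon$. Since $(16J+1)\varepsilon^2\le D^2$, (5.5) finishes the proof. $\square$

So, for unique solutions, (4.1) has exactly the optimal error for each number of restarts. Its bound $D^2/(2\varepsilon)$ on the total feedback has the optimal order as $\varepsilon/D\to0$. The last theorem treats $\varepsilon=0$. Unlike (D1), it involves no uniformity over the problems.

**Theorem 5.3.** *Let $H$ be infinite-dimensional and $D>0$. If a method satisfies $u_n\to p_f$ for every $f\in\mathcal F(D)$, then $\sum_n\sigma_n=\infty$ on the run on some $f\in\mathcal F(D)$.*

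*Proof.* Take $\tau=D/2$. Let $M_0\subset H_0$ be a closed subspace with orthonormal basis $e'_1,e'_2,\dots$. Start from the empty play with reserve $(c_0,M_0)$, where $c_0=0$. For $j=1,2,\dots$, apply Lemma 5.2 to the reserve $(c_{j-1},M_{j-1})$ with

$$r=r_j=\frac D{4j},\qquad b=\omega=\frac{r_j}4,\qquad\kappa=\frac34.$$

Since $\sum_jr_j^2<D^2/8$, we have $R^2+(r+b)^2\le D^2$ at each stage. Each of (b) and (c) would give $f\in\mathcal F(D)$ with $E(f)\ge r_j/4>0$. So (a) holds. We continue with the reserve $c_j=c'$, $M_j=M'\cap\{e'_j\}^\perp$.

The resulting infinite play has $\sum_n\sigma_n\ge\sum_jr_j/4=\infty$. The affine subspaces $c_j+M_j$ decrease, and their intersection is $G_\infty$. For $l\ge j$ we have $c_l-c_j\in M_j$, and so $\|c_l-c_j\|^2=\|c_l\|^2-\|c_j\|^2$. Hence $\{c_j\}$ converges to a point $c\in G_\infty$ with $\|c\|^2\le D^2/8$. Since $\bigcap_jM_j=\{0\}$, we have $G_\infty=\{c\}$. By Lemma 5.1 (i), the play is the run on some $f\in\mathcal F(D)$. $\square$

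## 6. EXAMPLES

In finite dimensions, weak and strong convergence coincide, so the limiting errors above cannot be displayed numerically. We show instead how the mappings $V_f$ arise in familiar algorithms. As in Section 5, $H$ is infinite-dimensional, $z_0=0$ and $f\in\mathcal F$.

**Example 6.1.** With $B=\partial(f^2/2)$ we have $V_f=J_1^B$. Thus the orbit of $V_f$ is the proximal point algorithm.

Now run (1.2) with this $B$, with $A=0$, $S=T=I$, $\mu=1$ and $x_{-1}=x_0=z_0$, and with prescribed parameters $\psi_n\in[0,1]$ and $|\delta_n|\le\delta$. Since $p_f\in C_n$, we have $\|x_n-p_f\|\le\|p_f\|$. Hence $\|w_n-p_f\|\le(1+2\delta)\|p_f\|$, and by induction the same bound holds for $\|z_n-p_f\|$. Therefore

$$\sigma_n=(1-\psi_n)\|w_n-z_n\|\le2(1+2\delta)(1-\psi_n)\|p_f\|.$$

If $\sum_n(1-\psi_n)<\infty$, then (D1) holds. In that case no deterministic estimate computed from the iterates of (1.2) guarantees a factor below $\sqrt2-1$, whatever the bounded inertial parameters are.

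**Example 6.2.** The Moreau envelope

$$\varphi(y)=\tfrac12\min_{z\in H}\big(f(z)^2+\|z-y\|^2\big)$$

is convex, has the unique minimizer $p_f$, and has the $1$-Lipschitz gradient $I-V_f$. Thus $z_{n+1}=y_n-\nabla\varphi(y_n)$. The value $\varphi(y_n)=\frac12(f(z_{n+1})^2+\|z_{n+1}-y_n\|^2)$ is determined by the data given to the method. Hence Theorems 5.1–5.3 hold for gradient descent with unit step on convex functions with $1$-Lipschitz gradient, even when the function values are available.

**Example 6.3.** In $H\times\mathbb R$, the hyperplane $H\times\{0\}$ meets the epigraph of $f$ only at $(p_f,0)$. Since $f\ge0$,

$$P_{\operatorname{epi}f}(y,0)=(V_fy,\ f(V_fy)).$$

A link of this kind between proximal and projection methods appears in [17]. The alternating projections from $(z_0,0)$ are

$$(z_0,0),\ (z_1,f(z_1)),\ (z_1,0),\ (z_2,f(z_2)),\ \dots,$$

which are exactly the data of a method without feedback. Dropping the last coordinate of an estimate does not increase its error.

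By Theorem 5.1, for every deterministic post-processing rule and every $0\le\beta<\sqrt2-1$, there is such a pair of sets for which the upper limit of the error exceeds $\beta$ times the initial distance. For a rule that preserves norm limits, such as the Cesàro means or any regular triangular summation method, the same is true for every $0\le\beta<1$.

**Remark 6.1.** (1) Superiorization [18] steers an iteration by summable perturbations. By Theorem 5.3, no deterministic choice of such perturbations from the data of Section 5 makes the iterations of Examples 6.1–6.3 strongly convergent on all problems, even if post-processing is added.

(2) Our lower bounds concern deterministic methods and upper limits, and the unfavorable function depends on the method. Our upper bounds give no rate at which the limiting error is approached.

(3) If the fixed point need not be unique, Theorems 4.1 and 5.2 place the best guarantee with $k$ restarts between $D/(2\sqrt{k+2})$ and $D/(2\sqrt{k+1})$. We have not determined its exact value in that case.
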